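# Ranking by Lifts with Audits: The Price of False Discovery Control in Sequential A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter runs $N$ A/B tests, may buy more traffic for any of them, and wants to maximize profit under a cost-weighted false discovery rate (FDR) constraint. We determine the order of the profit that must be lost, relative to a fully adaptive Bayes oracle, if the constraint is to hold whatever the true lifts are. When the effect distribution has an atom at zero and a density that is positive there, the loss is of exact order $N^{2/3}$. Without the atom it is $\sqrt N\log N$. These are two cases of a family of rates indexed by the frequency of small effects. The upper bounds come from a data-driven procedure that chooses stopping times, replications and launches together, and controls the FDR exactly for every $N$ and every fixed vector of lifts. The lower bounds hold at each individual prior, even for procedures built with that prior in mind. Attaining the $N^{2/3}$ rate requires allowing some experiments to run for $N^{2/3-o(1)}$ batches.

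## 1 Introduction

Basu and Berman (2024) formulate the choice of which challengers to launch as profit maximization subject to a bound on the expected share of wasted implementation cost. Their Ranking by Lifts (RBL) procedure orders finished experiments by a value-to-weight ratio. They establish validity and a ranking property for a known prior, and asymptotic validity when the local false discovery rate (lfdr) can be estimated consistently. They leave open how sample sizes, optional stopping and replications should be designed together with FDR control.

This paper solves that joint problem up to constant factors in the regret. The experimenter may allocate traffic in any adaptive way, and so may the oracle against which she is measured.

### 1.1 Values and Weights

The two inputs of RBL differ in difficulty. The value of an experiment, its posterior expected lift, is a ratio of marginal densities and can be learned from ordinary tests. Its weight involves the posterior probability that the lift is not positive. A test of ordinary length cannot distinguish a tiny gain from a tiny loss. The distinction hardly affects profit, but it decides whether a launch is false.

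### 1.2 Replication as an Audit

Replication therefore has two roles. Short extensions improve individual decisions, and the oracle uses them too. Long replications of a few randomly chosen winners, which we call audits, measure the error rate of the whole program. The oracle never needs audits, whereas a valid and efficient procedure does. Exact nulls make audits expensive, because small positive effects have to be found among many zeros.

### 1.3 Executive Summary

- Any method of stopping tests and selecting winners can be given an exact FDR guarantee by random audits and one final check (Proposition 1).
- A knapsack-type rule that is re-priced as audit results arrive passes this check with high probability. It loses $O(N^{2/3})$ in the usual two-group setting (Proposition 2).
- No valid procedure has a smaller order of loss (Proposition 3). If test lengths are bounded, the loss is $N^{1-o(1)}$ (Proposition 4).

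### 1.4 Paper Organization

Section 2 gives the model and the main theorem. Section 3 constructs the procedure, and Section 4 proves the guarantees. Section 5 covers related work and the origins of our tools. Section 6 discusses limitations.

## 2 Problem Formulation

Experiment $i$ has standardized effect $\zeta_i$ and lift $\ell_i=e^{\sigma\zeta_i}-1$, where $\sigma>0$ is known. Write $I_i=\mathbf 1\{\zeta_i\le0\}$. Each batch of traffic yields an independent $\mathcal N(\zeta_i,1)$ observation. The observed *type* $(\Pi_i,c_i,\kappa_i)$ consists of the baseline profit, the implementation cost and the price of a batch.

Every experiment receives one batch. A procedure then buys further batches one at a time, for any experiments and by any adaptive, possibly randomized rule that terminates almost surely for all effects. It ends with $T_i$ batches and a launch decision $\delta_i\in\{0,1\}$ for each $i$. With $0/0=0$, set
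$$
\text{payoff}=\sum_i(\Pi_i\ell_i\delta_i-\kappa_iT_i),\qquad \mathrm{FDP}=\frac{\sum_ic_i\delta_iI_i}{\sum_ic_i\delta_i}.
$$
Fix $\alpha\in(0,1)$. A procedure is **valid** if $\mathbb E\,\mathrm{FDP}\le\alpha$ for all fixed effects and types. Payoffs are evaluated in the following model.

**(A1)** Types are i.i.d. and independent of the effects. They have a known density on a closed box in $(0,\infty)^3$, bounded above and away from zero.

**(A2)** Effects are i.i.d. from a prior $G$ with mass $\pi_0$ at zero and a density $g$ elsewhere. The support is a compact interval with $0$ in its interior, on which $g(\zeta)\asymp|\zeta|^{\beta-1}$. Either $\pi_0>0$ and $0<\beta<2$, or $\pi_0=0$ and $0<\beta\le1$.

The leading case is $\beta=1$. An experiment whose $t$ batches sum to $y$ is in *state* $(t,y)$. Put $L_\zeta(t,y)=e^{\zeta y-\zeta^2t/2}$ and $f=\int L_\zeta\,dG$. The posterior lift and null probability are
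$$
v(t,y)=\frac{f(t,y+\sigma)}{f(t,y)}-1,\qquad \mathrm{lfdr}(t,y)=\frac{\int_{\zeta\le0}L_\zeta\,dG}{f(t,y)} .
$$
The first formula is the shift identity of Basu and Berman. As functions of $y$, $v$ has a positive derivative and $\mathrm{lfdr}$ is decreasing.

A *plan* is a stopping time $T\ge1$ and a decision $\delta$ for one experiment, both allowed to depend on its type. Define
$$
U(\mu,q)=\Pi\ell-\mu c(I-q),\qquad H(\mu,q)=\sup_{\text{plans}}\mathbb E[U(\mu,q)\delta-\kappa T],\qquad V(q)=\inf_{\mu\ge0}H(\mu,q).
$$
On stopping, the optimal plan launches when $u:=\Pi v-\mu c(\mathrm{lfdr}-q)>0$. This is the value-to-weight comparison of RBL.

**(A3)** For some $\lambda,d>0$ and all $q\in[0,1]$, $\;V(q)\le V(\alpha)+\lambda(q-\alpha)-d(q-\alpha)^2$.

**(A4)** No state has both $v=0$ and $\mathrm{lfdr}=\alpha$.

Assumption (A4) excludes only countably many $\alpha$. Assumption (A3) says that the constraint binds and that the oracle does not gain by gambling between FDR levels. It holds at the maximizer of $V(q)-\lambda q$ for almost every $\lambda>0$, because the convex function $\lambda\mapsto\max_q\{V(q)-\lambda q\}$ is twice differentiable almost everywhere.

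We define
$$
\mathrm{Regret}=NV(\alpha)-\mathbb E[\text{payoff}].
$$
Section 4.3 shows that $NV(\alpha)$ is within $O(\sqrt{N\log N})$ of the best payoff of an oracle that knows $G$ and controls the FDR only under $G$.

**Theorem (Price of validity).** *Under (A1)–(A4), the smallest regret of a valid procedure has exact order*
$$
Nr_N:=\begin{cases}N^{2/(2+\beta)},&\pi_0>0,\\ N^{1-\beta/2},&\pi_0=0,\ \beta<1,\\ \sqrt N\log N,&\pi_0=0,\ \beta=1.\end{cases}
$$
*The lower bound applies to procedures that depend on $G$. The upper bound is attained by a procedure whose only inputs concerning $G$ are $\beta$ and any sufficiently large fixed integer $M$.*

Let $\gamma=2$ if $\pi_0>0$ and $\gamma=2-\beta$ otherwise, and put $a=\beta/(\beta+\gamma)\le1/2$. Then $r_N=N^{-a}$, with an extra factor $\log N$ when $a=1/2$. The constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $N$.

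## 3 A Procedure for Optimizing Lifts with Replications

### 3.1 The Oracle Plan

We first bound the multiplier. Launching after one batch when $\mathrm{lfdr}<\alpha/4$ shows that $H(\mu,q)\ge\mu/C-C$ for $q\ge\alpha/2$. For these $q$, the minimizers $\mu(q)$ are therefore bounded. On $[0,\alpha/2]$, the continuous functions $\min_{\mu\le\bar\mu}H(\mu,q)$ decrease to $V(q)$ as $\bar\mu\to\infty$. By compactness, after halving $d$, some finite $\bar\mu$ satisfies
$$
\min_{\mu\le\bar\mu}H(\mu,q)\le V(\alpha)+\lambda(q-\alpha)-d(q-\alpha)^2\quad\text{for all }q\in[0,1].\tag{1}
$$

For $\alpha/2\le q<\alpha$ we have $V(q)\ge V(\alpha)-\mu(q)c_{\max}(\alpha-q)$, so (A3) gives $\mu(q)\ge\lambda/c_{\max}$. A limit point as $q\uparrow\alpha$ is a minimizer $\mu^*>0$ of $H(\cdot,\alpha)$. We take $\bar\mu>2\mu^*$.

**Lemma 1 (Long tests do not pay for themselves).** *There is an integer $t_0$ such that, for every stopping time $T$, the variable*
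$$
\Gamma=\Pi\,|v_T-v_{T\wedge t_0}|+\bar\mu c\,|\mathrm{lfdr}_T-\mathrm{lfdr}_{T\wedge t_0}|
$$
*satisfies $\mathbb E\Gamma\le\frac12\kappa_{\min}\mathbb E(T-t_0)_+$. Hence, for $\mu\le\bar\mu$, a plan with $T\le t_0$ attains $H(\mu,q)$.*

**Proof.** The posterior is proportional to $e^{-t(\zeta-y/t)^2/2}G(d\zeta)$. Let $x$ be the point of the support nearest to $y/t$. The posterior mass farther than $2\eta$ from $x$ is at most $e^{-3t\eta^2/2}/G([x-\eta,x+\eta])$, which tends to zero uniformly in $y$. So for any $\epsilon>0$ there is $t_0$ with $\mathrm{Var}(\zeta\mid t,y)\le\epsilon$ for all $y$ and all $t\ge t_0$.

In such a state, the mutual information between $\zeta$ and the next batch is at most $\epsilon/2$. By Pinsker's inequality, the martingales $v$ and $\mathrm{lfdr}$ have increments with conditional variance at most $C\epsilon$. Thus $\mathbb E\Gamma^2\le C\epsilon\,\mathbb E(T-t_0)_+$.

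Now $\Gamma$ vanishes unless $T>t_0$, and $\mathbb P(T>t_0)\le\mathbb E(T-t_0)_+$. Cauchy–Schwarz gives the bound when $\epsilon$ is small. Truncating a plan at $t_0$ therefore saves at least as much as it loses. ∎

### 3.2 Planning with an Estimated Prior

Fix an integer $M\ge t_0$ with $G$ supported on $[-M,M]$. For a prior $\hat G$ on $[-M,M]$, let $\mathrm{plan}(\hat G,\mu)$ maximize $\mathbb E_{\hat G}[U(\mu,\alpha)\delta-\kappa T]$ subject to $T\le M$. It is computed by backward induction, stopping on ties. The *balance* of a plan is $\mathbb E[c\delta(I-\alpha)]$, and $B_{\hat G}(\mu)$ denotes the balance of $\mathrm{plan}(\hat G,\mu)$ under $\hat G$. The oracle plan is $\mathrm{plan}(G,\mu^*)$.

Let $F_G$ be the density of the average of $M+1$ batches, and $F_G^0$ the part of that density contributed by $\zeta\le0$. We measure estimation error by
$$
e=\|F_{\hat G}-F_G\|_1+\|F^0_{\hat G}-F^0_G\|_1 .
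$$
By sufficiency, the mean of a bounded function of $I$ and $M+1$ batches differs by $O(e)$ between the two priors.

**Lemma 2 (Planning errors cost second order).** *We have $B_G(\mu^*)=0$. If $e+|s|$ is small enough, the equation $B_{\hat G}(\mu)=s$ has a positive solution. Under $G$, the plan for any such solution*

1. *has balance $s+O(e)$;*
2. *departs from the oracle plan with probability $O(e+|s|)$;*
3. *satisfies $\mathbb E[U(\mu^*,\alpha)\delta-\kappa T]\ge V(\alpha)-O(e^2+s^2)$.*

**Proof.** *Step 1: nearby plans rarely disagree.* Take $\mu,\mu'$ near $\mu^*$ and put $x=e+|\mu-\mu'|$. We compare $\mathrm{plan}(\hat G,\mu)$ with $\mathrm{plan}(G,\mu')$.

The function $U$ is bounded, increasing in $\zeta$, and positive exactly when $\zeta>0$. Further information is thus worth at most $C\min(\mathrm{lfdr},1-\mathrm{lfdr})$. Choose $K$ so that, for all $t\le M$, this bound is below $\kappa_{\min}/2$ at $y=\pm K$, and $u$ is bounded away from zero there with the sign of $y$.

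For bounded $y$, $L_\zeta(t,y)$ is the mean of a bounded Gaussian kernel applied to the average of $t+1$ batches. The same is true of $e^{\sigma\zeta}L_\zeta(t,y)=L_\zeta(t,y+\sigma)$. A continuation from $(t,y)$ uses at most $M-t$ further batches. Its posterior value is therefore a ratio of means of bounded functions of $I$ and $M+1$ batches.

It follows that, for $|y|\le K$, the lfdr and the optimal values of the three actions (launch, drop, continue) differ by $O(x)$ between the two problems. For $|y|>K$, monotonicity in $y$ then shows that both plans stop and make the same decision.

So the plans can disagree only where $|y|\le K$ and the two best actions under $G$ are within $O(x)$ of each other. There are two ways for this to happen.

- We have $|u|\lesssim x$. This has probability $O(x)$, because $y$ has a bounded density and $\partial_yu\gtrsim1$ on $[-K,K]$.
- The continuation value is within $O(x)$ of $u_+$. This has probability $O(x)$, because that value decreases in $\kappa$ at rate at least one and $\kappa$ has a bounded conditional density.

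Summing over $t\le M$, the plans disagree with probability $O(x)$. The loss of a plan in the $(G,\mu')$ problem is the expected sum of the gaps between the best action values and those of the actions it takes. This loss is therefore $O(x^2)$. We also obtain $|B_{\hat G}(\mu)-B_G(\mu)|\lesssim e$.

*Step 2: the balance responds to the price.* For fixed $(\Pi,\kappa)$, the optimal value is a convex function $h(z)$ of $z=\mu c$, and the balance equals $-\mathbb E[c\,h'(\mu c)]$. Since $c$ has a density, the balance is continuous and nonincreasing in $\mu>0$ under either prior. Near $\mu^*$ we have $B_G=-\partial_\mu H$, so $B_G(\mu^*)=0$.

Under $G$, the function $h$ is not affine on any interval. Otherwise the optimal plan at an interior point would be optimal on the whole interval. Let $t$ be the first time at which that plan's continuation set is empty. The earlier continuation sets are open and nonempty, so the plan stops at time $t$ with an everywhere positive density in $y$. The root in $y$ of $\Pi v-z(\mathrm{lfdr}-\alpha)$ would then be independent of $z$, contradicting (A4).

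Fix a compact interval $Z$ of positive length inside $(\mu^*c_{\min},\mu^*c_{\max})$, and regard $h''$ as a measure. For $\mu<\mu'$ near $\mu^*$ and $z\in Z$, the set $\{c:\mu c<z<\mu'c\}$ has length $\gtrsim\mu'-\mu$. Therefore
$$
B_G(\mu)-B_G(\mu')\gtrsim(\mu'-\mu)\iint h''(Z)\,d\Pi\,d\kappa\gtrsim\mu'-\mu .
$$
Together with Step 1, this shows that solutions exist and lie within $O(e+|s|)$ of $\mu^*$. Claim 1 follows from the definition of $e$. Claims 2 and 3 follow from Step 1 with $\mu'=\mu^*$. ∎

### 3.3 Audits

An audit uses fresh batches to produce a score whose mean is at least $I$. The score itself may be negative. Put $\psi(J)=J^{1-2a}$ if $a<1/2$ and $\psi(J)=\log(2J)$ if $a=1/2$, so that $\psi(\sqrt N)\asymp\sqrt N\,r_N$.

**Lemma 3 (Audit scores).** *For each $J\ge1$ there is an audit whose score $Y$ satisfies $|Y|\le J$ and $\mathbb E_\zeta Y\ge\mathbf 1\{\zeta\le0\}$ for every real $\zeta$. Under $G$,*
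$$
\mathbb E(Y-I)\lesssim J^{-2a},\qquad \mathbb EY^2+\mathbb E[\text{batches used}]\lesssim\psi(J).
$$
*The audit depends only on $(J,\beta,\gamma)$. We call $J$ its range.*

**Proof.** For each $k\ge1$ we construct $A_k\in[0,2]$ with $\mathbb E_\zeta A_k\ge\mathbf 1\{\zeta\le0\}$ for all $\zeta$ and, under $G$,
$$
\mathbb E|A_k-I|\lesssim2^{-\beta k},\qquad \mathbb E[\text{batches}]\lesssim2^{\gamma k}.\tag{2}
$$

*Case $\gamma=2$.* Sample in rounds of $4^k$ batches. A standardized round total is $\mathcal N(x,1)$ with $x=2^k\zeta$. Subtract one from each total, and stop when the cumulative sum leaves $(-1,k)$. Set $A_k=e^{-2k}+\mathbf 1\{\text{lower exit}\}$.

By the maximal inequality for exponential supermartingales, an upper exit has probability at most $e^{-2k}$ when $x\le0$. A lower exit has probability at most $e^{-2(x-1)}$ when $x>1$. This gives the inequality for the mean and the first bound in (2).

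The expected number of rounds is $O(1)$ for $x\le0$ and for $x\ge k+2$, by Gaussian tail bounds. It is $O(k^2)$ for every $x$, since any $(k+1)^2$ consecutive rounds force an exit with probability bounded below. The range $0<x<k+2$ has prior mass $O((k2^{-k})^\beta)$, so the second bound follows.

*Case $\gamma=2-\beta$.* Look after $4^n$ batches for $n=0,\dots,k$, and stop at the first look with $|y|\ge(k-n)2^n$. Let $A$ indicate that the final $y$ is nonpositive. Repeat the test independently to get $A'$, and set $A_k=A+\mathbf 1\{A\ne A'\}$.

For $\zeta\le0$, reflecting sample paths gives $p:=\mathbb P_\zeta(A=1)\ge1/2$. Hence $\mathbb E_\zeta A_k=p+2p(1-p)\ge1$.

A stop with the wrong sign at look $n$ has probability at most $\Phi(-(k-n)-2^n|\zeta|)$. Its prior mean is $\lesssim2^{-\beta n}e^{-(k-n)^2/2}$. Continuing past look $n$ has prior probability $\lesssim2^{-\beta n}(1+k-n)^\beta$ and costs at most $4^{n+1}$ batches before the next look. Summing over $n$ gives (2).

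*The score.* Put $A_0=1$ and $p_k=2^{-(\beta+\gamma)k/2}$, so that $\sum_{k\ge1}p_k\le1$. Let $\bar k$ be the largest $k\ge1$ with $1+2/p_k\le J$, or zero if there is none. Select level $k\in\{1,\dots,\bar k\}$ with probability $p_k$ and report
$$
Y=1+(A_k-A_{k-1})/p_k .
$$
If no level is selected, report $Y=1$. Telescoping gives $\mathbb E_\zeta Y=\mathbb E_\zeta A_{\bar k}$. The bias is $O(2^{-\beta\bar k})=O(J^{-2a})$. By (2), the second moment and the expected traffic are both $\lesssim\sum_{k=0}^{\bar k}2^{(\gamma-\beta)k/2}\lesssim\psi(J)$. ∎

### 3.4 The Proposed Algorithm

The algorithm processes experiments in waves of halving size. A ledger records the estimated excess of wasted cost, and each wave is priced to cancel the excess left by earlier waves.

> **Ranking by Lifts with Audits (RBL-A)**
>
> **Step 1 (Detect exact nulls).** Run $\lceil N^{1/5}\rceil$ experiments for $\lceil N^{1/5}\rceil$ batches each. Set $\gamma=2$ if more than a fraction $1/\log N$ of their averages lie within $N^{-1/20}$ of zero. Otherwise set $\gamma=2-\beta$. Put $a=\beta/(\beta+\gamma)$ and $\theta=a/2$.
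>
> **Step 2 (Pilot).** Run $\lceil\sqrt N\rceil$ other experiments for $2(M+1)$ batches each. Let $k_i$ be the normal density centered at the $i$th average with variance $1/(2M+2)$. Obtain an audit score $Y_i$ of range $\sqrt N$ for each. Let $\hat F$ and $\hat F^0$ be the averages of $k_i$ and $Y_ik_i$. Choose $\hat G$ on $[-M,M]$ to minimize $\|F_{\hat G}-\hat F\|_1+\|F^0_{\hat G}-\hat F^0\|_1$ to within $1/N$. Let $R_*=\mathbb E_{\hat G}[c\delta]$ for a plan with $B_{\hat G}(\mu)=0$.
>
> **Step 3 (Form waves).** If $n$ experiments remain, form waves of sizes $N_j=\lfloor2^{-j}n\rfloor$ for $1\le j\le m=\lfloor\frac12\log_2N\rfloor$. Put $N'=\sum_jN_j$, $\varphi_j=N_j/N'$, $\Lambda_0=0$, and
> $$\rho_j=\frac{2^{(1-\theta)j}}{\sqrt N},\qquad J_j=\frac{\alpha\,2^{-(1+\theta)j}\rho_jN'R_*}{2c_{\max}} .$$
>
> **Step 4 (Test and audit each wave).** Put $s_j=-(\Lambda_{j-1}+\varphi_m)/\varphi_j$ and solve $B_{\hat G}(\mu_j)=R_*s_j$. For each experiment in wave $j$:
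>
> (i) Run $\mathrm{plan}(\hat G,\mu_j)$ to get a provisional decision $\delta_i$. Set $w_i=c_i\delta_i/(N'R_*)$.
>
> (ii) If $\delta_i=1$, then with probability $\rho_j$ run an audit of range $J_j$ and set $x_i=w_iY_i/\rho_j$. In all other cases set $x_i=0$.
>
> (iii) If the running total $S=\sum x_i^2$ over all waves exceeds $3\alpha^2/4$, stop and launch nothing.
>
> With $R_j=\sum_{i\in\text{wave }j}w_i$, update
> $$\Lambda_j=\Lambda_{j-1}+\sum_{i\in\text{wave }j}\Big(x_i+\frac{x_i^2}{\alpha}-\alpha w_i\Big)+\frac{(R_j-\varphi_j)^2}{\varphi_j}.$$
>
> **Step 5 (Final check).** Let $R=\sum_jR_j$. Launch the provisional winners if $\Lambda_m\le0$ and $|R-1|\le1/2$. Otherwise, or if any step was undefined, launch nothing.

The $O(\sqrt N)$ experiments outside the waves are never launched. The two squared terms in the ledger account for the dependence between the numerator and denominator of the FDP.

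## 4 Statistical Guarantees

The theorem follows from Propositions 1–3.

### 4.1 Finite-Sample FDR Control

**Proposition 1 (Validity).** *For all $N$, $M$ and $\beta$, and all fixed effects and types, RBL-A has $\mathbb E\,\mathrm{FDP}\le\alpha$.*

**Proof.** Let $\bar x_i$ be the conditional mean of $x_i$ just before the audit coin is tossed. Lemma 3 gives $\bar x_i\ge w_iI_i$. Let $\xi=\sum(\bar x_i-x_i)$, summed over the experiments processed. This is a bounded stopped martingale, so $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\mathbb ES$. It suffices to prove that, on every outcome,
$$
\mathrm{FDP}-\alpha\le\xi+\frac{\xi^2-S}{2\alpha}.\tag{3}
$$

Since $|x_i|\le\alpha/2$, rule (iii) ensures that $S\le\alpha^2$. Also $\xi+\xi^2/(2\alpha)\ge-\alpha/2$. The right side of (3) is therefore at least $-\alpha$, which settles the case in which nothing is launched.

Suppose the final check is passed. Cauchy–Schwarz gives $(R-1)^2\le\sum_j(R_j-\varphi_j)^2/\varphi_j$. So $\Lambda_m\le0$ implies
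$$
\mathrm{FDP}-\alpha\le\frac{\sum x_i-\alpha R+\xi}{R}\le-\frac{S}{\alpha R}-\frac{(R-1)^2}{R}+\xi+\xi\,\frac{1-R}{R}.
$$
The last term is at most $\xi^2/(2\alpha)+\alpha(R-1)^2/(2R^2)$. Since $1/2\le R\le2$, inequality (3) follows. ∎

The proof does not use how the provisional winners were found. They may come from dependent tests, peeking or a misspecified prior, provided that the audits use fresh traffic.

### 4.2 Regret of the Data-Driven Procedure

**Proposition 2 (Regret).** *Under (A1)–(A4), with $M$ as in Section 3.2, RBL-A has regret $O(Nr_N)$.*

**Proof.** By Hoeffding's inequality, Step 1 chooses the wrong $\gamma$ with probability smaller than any power of $1/N$. The expected cost of a wrong choice is polynomial in $N$, so we may assume that $\gamma$ is correct.

*Pilot and audit costs.* The estimator $\hat F$ is unbiased, and the $L^1$ bias of $\hat F^0$ is $O(N^{-a})$. For the stochastic errors, use $\|h\|_1^2\le\pi\int(1+z^2)h(z)^2dz$ and Lemma 3. This gives
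$$
\mathbb Ee^2\lesssim N^{-2a}+\psi(\sqrt N)/\sqrt N\lesssim r_N .
$$
We always have $J_j\le\sqrt N$, and $N_j\rho_j\asymp2^{-\theta j}\sqrt N$. Steps 1 and 2 and all audits therefore use $O(\sqrt N\psi(\sqrt N))=O(Nr_N)$ batches in expectation.

*One wave.* For the analysis, let the waves continue even if rule (iii) is triggered. Suppose that $e$ and $|s_j|$ are small. Then $R_*\asymp1$ and $J_j\asymp2^{-2\theta j}\sqrt N\gtrsim N^{1/4}$. Hence $b_j:=J_j^{-2a}$ is uniformly $o(1)$ and satisfies $b_j\lesssim2^{j/2}r_N$.

Given the past, the experiments in wave $j$ are i.i.d. Let $\nu_j$ and $\nu_j'$ be the conditionally centered versions of $\varphi_j^{-1}\sum(x_i+x_i^2/\alpha-\alpha w_i)$ and $R_j/\varphi_j$. The summands of $\nu_j$ are $O(2^{-\theta j})$. By Lemma 3, conditionally on the past,
$$
\mathbb E\nu_j^2\lesssim2^{\theta j}r_N,\quad \mathbb E\nu_j^4\lesssim2^{2\theta j}r_N^2+2^{-\theta j}r_N,\quad \mathbb E\nu_j'^2\lesssim\frac1{N_j},\quad \mathbb E\sum_{\text{wave }j}x_i^2\lesssim\varphi_jr_N.\tag{4}
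$$

By Lemma 2, the conditional mean of $\varphi_j^{-1}\sum w_i(I_i-\alpha)$ is $s_j+O(e)$, and that of $R_j/\varphi_j$ is $1+O(e+|s_j|)$. Write $\Lambda_j-\Lambda_{j-1}=\varphi_j(s_j+\Delta_j)$. Then
$$
|\Delta_j|\lesssim e+s_j^2+b_j+r_N+|\nu_j|+\nu_j'^2,\qquad \Lambda_j=\varphi_j\Delta_j-\varphi_m,\qquad |s_{j+1}|\le3|\Delta_j|.\tag{5}
$$

*Stability.* Fix a small $\eta>0$. Define the events
$$
\mathcal G_1=\{e\le\eta^2\},\qquad \mathcal G_{j+1}=\mathcal G_j\cap\{|\nu_j|\le\eta^2,\ |\nu_j'|\le\eta^2\}.
$$
We have $s_1=O(N^{-1/2})$. For large $N$, induction in (5) gives $|s_j|\le\eta$ on $\mathcal G_j$, so (4) and (5) apply on that event.

The fourth-moment bounds in (4) sum to $O(N^\theta r_N^2+r_N)=O(r_N)$, and $\sum_j1/N_j\lesssim r_N$. By Markov's inequality, $\mathcal G_{m+1}$ holds and $S\le3\alpha^2/4$, except with probability $O(r_N)$. When both hold, $|\Delta_m|\le1$ and $|R-1|\le1/2$, so the final check is passed.

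Let $z_j=\mathbb E[s_j^2;\mathcal G_j]$. From (4) and (5), $z_{j+1}\le C\eta^2z_j+C2^{j/2}r_N$. For small $\eta$ this gives $z_j\lesssim2^{j/2}r_N$, and hence
$$
\sum_j\varphi_j\,\mathbb E[e^2+s_j^2+b_j+r_N;\mathcal G_j]\lesssim r_N.\tag{6}
$$

*Payoff.* Apart from the traffic already counted, each experiment has a bounded payoff. At a cost of $O(Nr_N)$ we may therefore replace the total payoff by the sum over $j$ of $\mathbf 1_{\mathcal G_j}$ times the provisional payoff of wave $j$. For each experiment,
$$
\Pi_i\ell_i\delta_i-\kappa_iT_i=\{U_i(\mu^*,\alpha)\delta_i-\kappa_iT_i\}+\mu^*N'R_*\,w_i(I_i-\alpha),
$$
where $T_i$ excludes audits. By Lemma 2 and (6), the terms in braces contribute at least $NV(\alpha)-O(Nr_N)$.

On $\mathcal G_j$, the conditional mean of $\sum_{\text{wave }j}w_i(I_i-\alpha)$ is at least that of $\Lambda_j-\Lambda_{j-1}$, minus $C\varphi_j(e^2+s_j^2+b_j+r_N)$. Let $j^*$ be the last $j\le m$ for which $\mathcal G_j$ holds. By (6) and telescoping, it remains to show that $\mathbb E[R_*\Lambda_{j^*};\mathcal G_1]\ge-Cr_N$.

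On $\mathcal G_{m+1}$ we have $\Lambda_{j^*}\ge-2\varphi_m\ge-Cr_N$. On $\mathcal G_1\setminus\mathcal G_{m+1}$, (5) gives $\Lambda_{j^*}\ge-C(1+\nu_{j^*}^4)$, because $\nu'_{j^*}$ is bounded. This event has probability $O(r_N)$, and $\sum_j\mathbb E[\nu_j^4;\mathcal G_j]\lesssim r_N$. ∎

### 4.3 Optimality

Now consider any procedure with $\mathbb E\,\mathrm{FDP}\le\alpha$ under $G$. We may assume that its expected traffic is finite. Given all the data, the effects are independent, with posteriors determined by the final states $(T_i,y_i)$. Define the posterior FDP and the long-run traffic by
$$
Q=\frac{\sum_ic_i\delta_i\,\mathrm{lfdr}_i}{\sum_ic_i\delta_i},\qquad X=\sum_i(T_i-t_0)_+ .
$$
Choose $K$ so that $u\le-1/C$ whenever $t\le t_0$, $y<-K$, $\mu\le\bar\mu$ and $q\in[0,1]$. This is possible because, as $y\to-\infty$, $v$ has a negative limit and $\mathrm{lfdr}\to1$. Call an experiment *ordinary* if $T_i\le t_0$ and $y_i\ge-K$. Let $\vartheta$ be the share of launched cost that belongs to experiments that are not ordinary.

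**Lemma 4 (What small regret implies).** *There is a constant $C_0$ such that $r:=(\mathrm{Regret}+C_0\sqrt{N\log N})/N$ satisfies $r\ge1/N$ and*
$$
(\alpha-\mathbb EQ)+\mathbb E(Q-\alpha)^2+\mathbb E\vartheta+\mathbb EX/N\lesssim r .
$$

**Proof.** By the definition of $Q$, the posterior expected payoff equals $P=\sum_i\{u_i(\mu,Q)\delta_i-\kappa_iT_i\}$ for every $\mu$.

First fix $(\mu,q)\in[0,\bar\mu]\times[0,1]$. Let $\mathcal V_t$ be the value function of the one-experiment problem with horizon $t_0$. It satisfies $\mathcal V_t\ge u_+$ and, for $t<t_0$, $\mathcal V_t\ge\mathbb E[\mathcal V_{t+1}\mid\text{state}]-\kappa$. Consequently
$$
\sum_i\{(u_{i,T_i\wedge t_0})_+-\kappa_i(T_i\wedge t_0)\}\le NH(\mu,q)+\Xi(\mu,q).
$$
Here $\Xi(\mu,q)$ is a sum of at most $Nt_0$ bounded martingale differences, one for each batch bought up to time $t_0$. It is $O(N)$-Lipschitz in $(\mu,q)$. Azuma's inequality on a grid of mesh $1/N$ shows that
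$$
\Xi:=\sup_{\mu,q}|\Xi(\mu,q)|+\Big|\sum_i\kappa_i-N\mathbb E\kappa\Big|
$$
has mean $O(\sqrt{N\log N})$.

Now take $q=Q$ and the minimizing $\mu$ in (1). Let $D$ count the launches with $T_i\le t_0$ and $y_i<-K$, and let $\Gamma_i$ be as in Lemma 1. We obtain
$$
P\le N\{V(\alpha)+\lambda(Q-\alpha)-d(Q-\alpha)^2\}-D/C-\kappa_{\min}X+\sum_i\Gamma_i+\Xi .\tag{7}
$$

Let $\mathcal F$ be the event that there are fewer than $\eta N$ launches. On $\mathcal F$ we have $P\le C\eta N-N\mathbb E\kappa-\kappa_{\min}X+\Xi$. Moreover, (A3) gives $-\mathbb E\kappa\le V(0)\le V(\alpha)-\lambda\alpha-d\alpha^2$. So for small $\eta$, inequality (7) remains true with a smaller $d$ and an additional term $-dN\mathbf 1_{\mathcal F}$.

Take expectations. Lemma 1 applies to each $T_i$ after conditioning on the other experiments and the randomization. The result follows from $\mathbb EQ\le\alpha$ and $\vartheta\le\mathbf 1_{\mathcal F}+C(X+D)/N$. ∎

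In particular, no oracle earns more than $NV(\alpha)+O(\sqrt{N\log N})$. Conversely, the oracle plan has zero balance. Applying it to every experiment earns $NV(\alpha)$ with FDR $\alpha+O(N^{-1/2})$, and cancelling all launches with probability $O(N^{-1/2})$ restores the level. This justifies the benchmark of Section 2.

**Proposition 3 (Optimality).** *Assume (A1)–(A4). Suppose a procedure has $\mathbb E\,\mathrm{FDP}\le\alpha$ under every prior $G'$ with $\frac12\le dG'/dG\le\frac32$, as every valid procedure does. Then, for large $N$, its regret under $G$ is $\gtrsim Nr_N$.*

**Proof.** We move prior mass across zero in a way that only long tests can detect.

Fix a large integer $n$. Choose a bounded odd function $\chi$, supported on $\frac12<|\zeta|\le1$, with $\int_{\zeta<0}\chi=1$ and vanishing moments of all orders below $n$. It exists because $1,\zeta,\zeta^3,\dots$ are linearly independent on an interval. Write $\chi_h=\chi(\cdot/h)/h$.

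Let $p$ be a single $\chi_h$, or a sum of such functions over distinct dyadic scales. Denote the largest scale by $h_1$, which will tend to zero. Set $dG'=dG+\epsilon p\,d\zeta$, with $\epsilon>0$ and $|\epsilon p|\le g/2$. The null mass increases by $\Delta=\epsilon\int_{\zeta<0}p$.

Put $s(t,y)=\int pL_\zeta\,d\zeta/f$ and $s_i=s(T_i,y_i)$. The likelihood ratio of the data is $\mathcal L=\prod_i(1+\epsilon s_i)$, with $\mathbb Es_i=0$ and $|\epsilon s_i|\le1/2$. The squared Hellinger distance therefore satisfies
$$
\mathcal H^2:=\mathbb E(\sqrt{\mathcal L}-1)^2\le-\mathbb E\log\mathcal L\le\epsilon^2\sum_i\mathbb Es_i^2 .\tag{8}
$$

*Step 1: a pointwise bound.* We claim that for $p=\chi_h$,
$$
|s(t,y)|\lesssim h^{-\beta}\min(1,h\sqrt t)^n .\tag{9}
$$
The bound $h^{-\beta}$ holds because $s$ is the posterior mean of $\chi_h/g$. For the other bound, choose $b>0$ with $[-2b,2b]$ inside the support, and suppose that $h\sqrt t\le b/2$.

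Subtract from $L_\zeta$ its Taylor polynomial of degree $n-1$. Cauchy's estimate on the complex circle $|\zeta|=b/\sqrt t$ gives $|\int\chi_hL_\zeta\,d\zeta|\lesssim(h\sqrt t)^ne^{b|y|/\sqrt t}$. Integrating over $b\le|\zeta|\sqrt t\le2b$, on the same side of zero as $y$, gives
$$
f(t,y)\gtrsim t^{-\beta/2}e^{b|y|/\sqrt t}.\tag{10}
$$
Dividing these bounds proves (9).

*Step 2: validity forces $\Delta\lesssim r+\mathcal H^2$.* Primes denote quantities under $G'$. For $t\le t_0$, (9) gives $|s|\lesssim h_1$, and (10) gives $|L_\zeta-1|/f\lesssim h_1$ for $|\zeta|\le h_1$. Uniformly in $y$, therefore,
$$
\mathrm{lfdr}'=\mathrm{lfdr}+\Delta/f+O(\Delta h_1).
$$
For $y\ge-K$ we also have $\mathrm{lfdr}\le C/f$. Summing over the ordinary launches gives
$$
Q'\ge(1+\Delta/C)(Q-\vartheta)-C\Delta h_1 .\tag{11}
$$

Let $Z=Q-\vartheta-\alpha$, so that $|Z|\le2$. Lemma 4 gives $\mathbb EZ\ge-Cr$ and $\mathbb EZ^2\lesssim r$. Since $\mathcal L-1=(\sqrt{\mathcal L}-1)^2+2(\sqrt{\mathcal L}-1)$,
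$$
|\mathbb E'Z-\mathbb EZ|\le2\mathcal H^2+2\mathcal H\sqrt{\mathbb EZ^2}\lesssim r+\mathcal H^2 .
$$
Take expectations under $G'$ in (11) and use $\mathbb E'Q'\le\alpha$. As $h_1\to0$, we obtain
$$
\Delta\lesssim r+\mathcal H^2.\tag{12}
$$

*Step 3: information without an atom.* Suppose that $h$ is at most a fixed negative power of $N$, and that $n$ is large enough. Lemma 4 gives
$$
\sum_i\mathbb E\min(1,h\sqrt{T_i})^n\lesssim Nh^n+h^2\,\mathbb EX\lesssim N^{-1}+h^2Nr.\tag{13}
$$

If $\beta<1$, take $p=\chi_h$ with $h=N^{-1/2}$, and let $\epsilon$ be a small multiple of $h^\beta$. Then (8), (9) and (13) give $\mathcal H^2\lesssim r$. By (12), $r\gtrsim N^{-\beta/2}$.

If $\beta=1$, let $p$ be the sum of $\chi_h$ over dyadic $h\in[N^{-1/2},N^{-1/4}]$, and let $\epsilon$ be a small multiple of $N^{-1/2}$. The supports are disjoint, so $|\epsilon p|\le g/2$. Summing (9) over scales gives $|s|\lesssim\sqrt t$ for all $t$, and $|s|\lesssim1/N$ for $t\le t_0$. Hence $\mathcal H^2\lesssim(1+\mathbb EX)/N\lesssim r$. Since $\Delta\asymp N^{-1/2}\log N$, (12) gives $r\gtrsim r_N$.

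*Step 4: information with an atom.* Take $p=\chi_h$ with $h=N^{-1/(2+\beta)}$, and let $\epsilon$ be a small multiple of $h^\beta$. Fix $i$. Let $\mathbb P_\zeta$ be the law under which $\zeta_i=\zeta$ and the other effects follow $G$. A change of measure gives
$$
\mathbb E|s_i|=\mathbb E_0\Big|\int\chi_h(\zeta)L_\zeta(T_i,y_i)\,d\zeta\Big| .
$$

Embed the batch sums of experiment $i$ in a Brownian motion $W$. Conditionally on the other experiments, the types and the randomization, $T_i$ is a stopping time of $W$. Let $\tau$ be the first time at which $h|W_t|=1$ or $h^2t=1$, and put $\tau'=T_i\wedge\tau$.

On $\{T_i<\tau\}$, the vanishing moments bound the integral by $C(h|W_{\tau'}|+h\sqrt{\tau'})^n$. The event $\{T_i\ge\tau\}$ contributes at most
$$
\int|\chi_h(\zeta)|\,\mathbb P_\zeta(T_i\ge\tau)\,d\zeta\lesssim\mathbb P_0(T_i\ge\tau),
$$
because $L_\zeta(\tau,W_\tau)\le\exp(1)$ for $|\zeta|\le h$. On this event, $h|W_{\tau'}|+h\sqrt{\tau'}\ge1$. Combining the two events and applying the Burkholder–Davis–Gundy inequality $\mathbb E_0|W_{\tau'}|^n\lesssim\mathbb E_0\tau'^{\,n/2}$, we get
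$$
\mathbb E|s_i|\lesssim\mathbb E_0\min(1,h\sqrt{T_i})^n\le\pi_0^{-1}\,\mathbb E\min(1,h\sqrt{T_i})^n .
$$

Since $\epsilon^2s_i^2\le\epsilon|s_i|$, inequalities (8) and (13) give $\mathcal H^2\lesssim N^{-1}+h^{2+\beta}Nr\lesssim r$. By (12), $r\gtrsim h^\beta=r_N$.

In every case $Nr_N\gg\sqrt{N\log N}$, so $r\gtrsim r_N$ implies the proposition. ∎

**Proposition 4 (Long replications are necessary).** *In the setting of Proposition 3, suppose that no experiment ever receives more than $\bar T$ batches. Then for every $\eta>0$ and all large $N$,*
$$
\mathrm{Regret}+C_0\sqrt{N\log N}\gtrsim N^{1-\eta}\,\bar T^{-\beta/2}.
$$
*In particular, regret $O(Nr_N)$ requires $\bar T\ge N^{2/(\beta+\gamma)-o(1)}$.*

**Proof.** In the preceding proof, take $p=\chi_h$ with $h=N^{-\eta/\beta}\bar T^{-1/2}$, and let $\epsilon$ be a small multiple of $h^\beta$. For large $n$, (8) and (9) give $\mathcal H^2\lesssim1/N\le r$. Then (12) gives $r\gtrsim h^\beta$. ∎

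## 5 Additional Related Work

Sun and Cai (2007) and Basu et al. (2018) derive oracle lfdr rules and asymptotically valid data-driven versions for fixed samples. Heller and Rosset (2021) and Nie and Wu (2023) study the optimal rule under the FDR itself. The latter show that it may randomize between levels, which is the behavior that (A3) excludes. Seo et al. (2026) estimate the distribution of one-sided nulls within specified families. Chen et al. (2025) obtain nearly parametric regret for net-payoff selection from fixed samples. Proposition 4 shows that this is impossible once a valid FDR constraint is imposed.

Zehetmayer et al. (2005) and Feng et al. (2019) optimize two-stage designs under FDR constraints. Jamieson and Jain (2018) and Lin et al. (2026) control the FDR under adaptive sampling and bound the number of samples needed to find non-nulls. Schmit et al. (2019) optimize stopping in an experimentation program with a known prior, and Adusumilli et al. (2026) study empirical Bayes estimation after adaptive experiments. To our knowledge, earlier work does not determine the regret of valid procedures against a sequential oracle for profit.

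Several of our tools are borrowed. The audit for $\pi_0=0$ adapts the multilevel scheme of Giles and Haji-Ali (2019), which builds on Broadie et al. (2011). Their $\varepsilon^{-2}\log^2\varepsilon$ cost for estimating a probability is the counterpart of our $\sqrt N\log N$ upper bound. Lower bounds for adaptive estimation of nested expectations appear in arXiv:2612.50848. Random selection of one level follows Rhee and Glynn (2015).

The ledger is related to alpha-investing (Foster and Stine, 2008). Re-pricing on a shrinking schedule is familiar from revenue management (Jasin and Kumar, 2012). Step 2 of Proposition 3 is a constrained risk inequality in the spirit of Brown and Low (1996), and perturbations with vanishing moments are standard in deconvolution.

## 6 Discussion

The results suggest dividing an experimentation program into two parts. Almost all tests follow a short stopping rule that ends in a value-to-weight comparison. About $\sqrt N$ winners are selected at random for audits of very unequal length. For $\beta=1$, the presence of exact nulls raises the unavoidable loss from $\sqrt N\log N$ to $N^{2/3}$. Knowing the null proportion does not help, since our lower bound leaves $\pi_0$ unchanged.

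We have determined rates only. The constants in RBL-A were chosen to simplify the proofs, and we have not studied its numerical performance. The procedure launches nothing with probability $O(r_N)$, which may matter for moderate $N$. The regret analysis assumes Gaussian batches, bounded effects, a known type distribution and the inputs $\beta$ and $M$. Of these, only the sampling model for audits affects validity. Adaptation to $\beta$, and the rates when (A3) fails, remain open.

## References

Adusumilli, K., Gu, J., and Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Basu, P., and Berman, R. (2024). Ranking by lifts: A cost-benefit approach to large-scale A/B tests. arXiv:2407.01036.

Basu, P., Cai, T. T., Das, K., and Sun, W. (2018). Weighted false discovery rate control in large-scale multiple testing. *JASA* 113.

Broadie, M., Du, Y., and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science* 57.

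Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

Chen, J., Lei, L., Sudijono, T., Sun, L., and Xie, T. (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

Feng, T., Basu, P., Sun, W., Ku, H. T., and Mack, W. J. (2019). Optimal design for high-throughput screening via false discovery rate control. *Statistics in Medicine* 38.

Foster, D. P., and Stine, R. A. (2008). α-investing: A procedure for sequential control of expected false discoveries. *JRSS B* 70.

Giles, M. B., and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Heller, R., and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *JRSS B* 83.

Jamieson, K., and Jain, L. (2018). A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.

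Jasin, S., and Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37.

Lin, Z., Ma, W., Ren, Z., and Wei, Y. (2026). Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

Nie, Y., and Wu, Y. (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Rhee, C.-H., and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63.

Schmit, S., Shah, V., and Johari, R. (2019). Optimal testing in the experiment-rich regime. *AISTATS*.

Seo, K., Lim, J., Choi, H., and Jeong, J. (2026). Multiple testing of one-sided hypotheses with conservative p-values. arXiv:2512.24588.

Sun, W., and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *JASA* 102.

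*Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848.

Zehetmayer, S., Bauer, P., and Posch, M. (2005). Two-stage designs for experiments with a large number of hypotheses. *Bioinformatics* 21.
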